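# How Many Lags Can Invariant Causal Prediction Afford? A Sharp Detection Boundary for Gradual Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant causal prediction finds instantaneous effects in a time series by testing whether a regression with $p$ lags is stable over time. The true lag order is rarely known, so it is tempting to choose $p$ generously. We determine the price of doing so when the intervention is gradual. The system is a fixed stable Gaussian structural vector autoregression, and the noise mean of one predictor drifts within a first-order Sobolev ball of radius $R$. With $n$ observations and up to $n^{3/5}$ lags, the minimax detection rate is the classical $n^{-2/5+o(1)}$. When $p$ is polynomially larger than $n^{3/5}$ but $o(n^{2/3})$, the detection boundary is $(1+o(1))Rp/(\pi n)$. When $R^2p^3/n^2$ crosses a universal constant $\kappa\in[12,34)$, the boundary passes from order $n^{-1/3}$ to order one. Beyond that point, drifts of fixed size can imitate a time-homogeneous autoregression with a unit root, so no method with the usual coverage guarantee finds a causal predictor uniformly. On both sides of the transition we obtain the exact constant and attain it with a test that has finite-sample level.

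## 1 Introduction

Changes in the conditions under which data are collected can reveal causal structure. If the mechanism that generates a target $Y$ is left untouched, then the regression of $Y$ on its direct causes is the same under all conditions, while other regressions typically vary. Peters et al. (2016) turned this observation into *invariant causal prediction*. One tests each set of predictors for invariance and reports the intersection of the accepted sets. With a prescribed probability, the output contains only causal predictors.

Pfister, Bühlmann and Peters (2019), henceforth PBP, extended the method to sequential data with unknown environments. For finitely many change points and no lags, they proved detection rates close to $n^{-1/2}$. They also proposed two extensions without a power analysis. The first covers interventions that act gradually (their Section 3.2.2). The second adds $p$ lags of all variables to every regression, so that instantaneous effects in time series can be found (their Section 6). One of their suggestions for an unknown lag order is to take $p$ large and accept some loss of power from the extra parameters.

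These two extensions interfere with each other, because a drift that is predictable from the past looks like autocorrelation. For example, let
$$X_t=\mu_t+N_t,\qquad Y_t=X_t+N'_t,\qquad \mu_t-\mu_{t-1}=N''_t+N''_{t-1},$$
where $N,N',N''$ are independent standard Gaussian white noises. For almost every path $\mu$, this is a system with interventions on $X$, and $\{X\}$ is its only invariant set. Averaged over $\mu$, however, the increments of $X$ are white noise. The predictor then looks like a random walk on which nobody intervened. This drift is rough and large, but with more lags much smoother drifts can be hidden in the same way. We determine exactly how large they can be.

### 1.1 Contribution and relation to other work

We consider any fixed stable Gaussian structural vector autoregression of order $p_0$ with acyclic instantaneous effects. The noise of one predictor is shifted by a drift in a first-order Sobolev ball of fixed radius $R$. The size of the drift is its standard deviation over time, with a vanishing fraction removed at both ends of the sample. Write $\tau=\lim R^2p^3/n^2$, and let $\eta_0>0$ be arbitrary. The smallest size that a valid test can detect uniformly is as follows.

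| number of lags | detection boundary |
|---|---|
| $p_0\le p\le n^{3/5}$ | $n^{-2/5+o(1)}$ |
| $p\ge n^{3/5+\eta_0}$ and $\tau=0$ | $Rp/(\pi n)$ |
| $0<\tau<\kappa$ | $\sqrt{\Lambda(\tau)}\,Rp/n$, of order $n^{-1/3}$ |
| $\kappa<\tau<\infty$ | $R\sqrt{(1-\kappa/\tau)/12}$ |

The last three rows are exact up to a factor $1+o(1)$. The constant $\kappa$ and the function $\Lambda$ are the values of extremal problems for band-limited functions. They do not depend on the graph, its coefficients or the level of the test. Uniform consistency against drifts of fixed size is therefore lost at
$$p\sim\kappa^{1/3}(n/R)^{2/3},\qquad 2.28<\kappa^{1/3}<3.24,$$
when the regression still uses a vanishing fraction of the degrees of freedom.

The rate $n^{-2/5}$ is classical for white noise (Ermakov, 1990; Ingster and Suslina, 2003). For dependent data, Enikeeva et al. (2020) find the detection boundary for a bump in a given stationary Gaussian noise. Khismatullina and Vogt (2020) construct trend tests for weakly dependent errors, including autoregressions of fixed order.

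That deterministic change can be confused with persistence is well known in econometrics (e.g., Diebold and Inoue, 2001). Blough (1992), Faust (1996) and Müller (2008) prove impossibility results for unit root testing over rich classes of dynamics. Pötscher and Preinerstorfer (2019) show that common trend tests suffer severe size distortions. Lower bounds for causal discovery from heterogeneous data include Goddard et al. (2023), for known environments, and Rathod et al. (2026), for variance regimes. To our knowledge, the dependence of the minimax detection boundary on the autoregressive order has not been determined before, even for a univariate series.

Several of our tools are borrowed. Splitting an autoregression into a smooth signal and white noise is the idea behind the canonical decomposition of Hillmer and Tiao (1982). The extremal problem at $\tau=0$ is the one solved by the window of Bohman (1960). Our test is calibrated by the self-normalized inequality of Abbasi-Yadkori et al. (2011). The main new step is the converse to the construction: every drift that escapes the test must, in the limit, have the spectrum of such a decomposition.

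Section 2 introduces the model and Section 3 the test. Section 4 states the detection boundary and its consequences. All proofs are in the supplementary material.

## 2 Invariant causal prediction with lags

We observe $W_t=(Y_t,X_t^1,\dots,X_t^d)^\top$ for $t\in\{1,\dots,n\}$ and put $W_t=0$ for $t\le0$. The level $\alpha\in(0,1)$ and the radius $R>0$ are fixed throughout.

### 2.1 Structural invariance

**Definition 2.1 (invariant set with $p$ lags).** For $S\subseteq\{1,\dots,d\}$, the hypothesis $H_{0,S,p}$ states that there are an intercept $\beta_*$, row vectors $\beta_0,\dots,\beta_p$ and $\sigma>0$ such that, for all $p<t\le n$,
$$r_t=Y_t-\beta_*-\beta_0X_t^S-\sum_{k=1}^p\beta_kW_{t-k}\tag{2.1}$$
has law $\mathcal N(0,\sigma^2)$ and is independent of $(X_t^S,W_1,\dots,W_{t-1})$.

This is the hypothesis in Section 6 of PBP, with the errors understood as innovations. Their displayed hypothesis asks only that the errors be i.i.d. Gaussian and that each be independent of its own regressors. Our lower bounds hold for that larger hypothesis too, while our test uses the innovation property. As in PBP, stationarity is not required.

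The hypotheses grow with $p$. Given a test for each $S$, the estimator $\hat S$ is the intersection of the accepted sets, and it is empty if no set is accepted.

### 2.2 Gradual interventions

Let $\mathbf e\in\mathbb R^{d+1}$ be the unit vector that corresponds to $X^1$.

**Assumption 1 (structural autoregression with a drift).** Under $\mathbb P_\mu$, where $\mu\in\mathbb R^n$,
$$\sum_{k=0}^{p_0}A_kW_{t-k}=\varepsilon_t+\mu_t\mathbf e,\qquad \varepsilon_t\overset{\text{iid}}\sim\mathcal N(0,\mathrm{Id}),\qquad 1\le t\le n.$$
The numbers $d,p_0$ and the matrices $A_k$ do not depend on $n$. The polynomial $A(z)=\sum_kA_kz^k$ is invertible for $|z|\le1$. The matrix $A_0$ has a positive diagonal and is triangular for some ordering of the variables.

Thus $\mu$ is measured in noise standard deviations of $X^1$. The set $S^*$ of instantaneous parents of $Y$ satisfies $H_{0,S^*,p}$ for every $\mu$ and every $p\ge p_0$.

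Let $L_Y$ and $L_S$ consist of the rows of $A_0^{-1}$ that belong to $Y$ and to $X^S$. Let $v_S$ be the component of $L_Y$ orthogonal to the rows of $L_S$. Given $X_t^S$ and the past, $Y_t$ follows a Gaussian linear model with constant slopes, constant variance and intercept $(v_S\mathbf e)\mu_t$.

We call $S$ *exposed* if $v_S\mathbf e\ne0$. For $p\ge p_0$ and a drift that is not constant after time $p$, the exposed sets are exactly the non-invariant ones. The set of plausible causal predictors is therefore
$$\tilde S=\bigcap_{S\text{ not exposed}}S\subseteq S^*.$$

Put $I_n=\{t\in\mathbb Z:n/\log n\le t\le n-n/\log n\}$. The class of drifts and the size of a drift are
$$\mathcal M_n=\Big\{\mu:|\mu_1|\le1,\ n\sum_{t=2}^n(\mu_t-\mu_{t-1})^2\le R^2\Big\},\qquad \rho(\mu)^2=\min_{c\in\mathbb R}\frac1n\sum_{t\in I_n}(\mu_t-c)^2.$$
We write $\mathcal M_n(\rho)=\{\mu\in\mathcal M_n:\rho(\mu)\ge\rho\}$. The restriction to $I_n$ removes end effects. Some trimming is needed because the hypothesis says nothing about the first $p$ observations.

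## 3 A test for $H_{0,S,p}$ based on scaled residuals

PBP calibrate their tests by resampling conditionally on the regressors. When lagged responses are among the regressors, the errors are no longer conditionally i.i.d., so we use a martingale bound instead. The test asks whether some choice of coefficients leaves residuals that are nearly uncorrelated with a much longer past, at every frequency.

Let $h=\lceil p\log n\rceil$ and $\omega_l=2\pi l/h$ for $0\le l<h$. Define
$$V_{t,l}=\sum_{j=1}^he^{ij\omega_l}W_{t-j},\qquad w_t=\exp\big(-n^{-3/4}\operatorname{dist}(t,I_n)\big).$$
With $k_n=\lceil\log n\rceil$, let the column vector $Z_{t,l}$ collect

- the constant $1$ and the variables $X_t^S,W_{t-1},\dots,W_{t-k_n}$;
- the real and imaginary parts of $V_{t,l},\dots,V_{t-k_n,l}$.

Put $\Sigma_l=\mathrm{Id}+\sum_{t=p+1}^nw_t^2Z_{t,l}Z_{t,l}^\top$, and let $\chi$ be the $\alpha/2$-quantile of the $\chi^2_{n-p}$ distribution. The test accepts, $\varphi^{S,p}=0$, if some residual vector of the form (2.1) satisfies
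$$\Big|\Sigma_l^{-1/2}\sum_{t=p+1}^nw_tr_tZ_{t,l}\Big|^2\le\frac1\chi\Big(\sum_{t=p+1}^nr_t^2\Big)\log\frac{4h^2\det\Sigma_l}{\alpha^2}\qquad\text{for all }l.\tag{3.1}$$
Otherwise $\varphi^{S,p}=1$. The condition is unchanged when the residuals are rescaled. It requires no knowledge of $R$, $p_0$ or the $A_k$.

**Proposition 3.1 (level).** For all $n\ge20$ and $1\le p<n$, the test $\varphi^{S,p}$ rejects with probability at most $\alpha$ under every law in $H_{0,S,p}$.

A proof is given in Appendix A.4. The purpose of the test is to show that the lower bound can be attained. We make no claim about its computational cost.

## 4 Detection rates

### 4.1 Two extremal problems

Let $\mathcal G$ be the set of even, continuous, integrable functions $g:\mathbb R\to[0,\infty)$ whose Fourier transform vanishes outside $[-1,1]$. For $g\in\mathcal G$ with $\tau g\le1$, put
$$J_\tau(g)=\frac1{2\pi}\int\frac{x^2g(x)}{1-\tau g(x)}\,dx.$$
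Define
$$\Lambda(\tau)=\sup\Big\{\frac1{2\pi}\int\frac{g}{1-\tau g}\,dx:\ g\in\mathcal G,\ \tau g<1,\ J_\tau(g)\le1\Big\},$$
$$\kappa=\inf\{J_1(g):\ g\in\mathcal G,\ g\le g(0)=1\}.$$

To interpret these, read $x/p$ as a frequency. The function $1/(1-\tau g)$ is the limiting spectrum of an autoregression of order $p$. Removing white noise leaves the spectrum $\tau g/(1-\tau g)$ for the drift, and $J_\tau(g)\le1$ is its smoothness constraint. A unit root corresponds to $\tau g(0)=1$, and $\kappa$ is the least smoothness cost of creating one.

**Lemma 4.1 (values of the extremal problems).** We have $12\le\kappa<34$ and $\Lambda(0)=\pi^{-2}$. Moreover, $0<\Lambda(\tau)<\infty$ for $0\le\tau<\kappa$.

### 4.2 Asymptotic results

**Assumption 2 (number of lags).** For some $\eta_0>0$, the sequence $p=p_n$ satisfies $p\ge n^{3/5+\eta_0}$, and $\tau_n=R^2p^3/n^2$ converges to some $\tau\in[0,\infty)\setminus\{\kappa\}$.

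Define
$$\rho_n^*=\begin{cases}\sqrt{\Lambda(\tau)}\,Rp/n&\text{if }\tau<\kappa,\\[2pt] R\sqrt{(1-\kappa/\tau)/12}&\text{if }\tau>\kappa.\end{cases}\tag{4.1}$$

#### 4.2.1 Tests for fixed sets $S$

**Theorem 4.2 (lower bound).** Let Assumptions 1 and 2 hold and let $\eta\in(0,1)$. There are priors $\pi_n$ on $\mathcal M_n((1-\eta)\rho_n^*)$ and laws $Q_n$, satisfying $H_{0,S,p}$ for all $S$ simultaneously, such that
$$\Big\|\int\mathbb P_\mu\,\pi_n(d\mu)-Q_n\Big\|_{\rm TV}\to0.$$
Consequently, for every $S$ and all tests $\varphi_n$ of level $\alpha$ for $H_{0,S,p}$,
$$\limsup_{n\to\infty}\ \inf_{\mu\in\mathcal M_n((1-\eta)\rho_n^*)}\mathbb P_\mu(\varphi_n=1)\le\alpha.$$

The proof is in Appendix A.1. Each $Q_n$ is a Gaussian vector autoregression with constant coefficients, and it has a unit root when $\tau>\kappa$. Since the hypotheses grow with $p$, the theorem also holds for $\tau=\infty$ with $\rho_n^*=R/\sqrt{12}$.

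**Theorem 4.3 (the bound is attained).** Let Assumptions 1 and 2 hold, let $S$ be exposed and let $\eta>0$. Then
$$\lim_{n\to\infty}\ \sup_{\mu\in\mathcal M_n((1+\eta)\rho_n^*)}\mathbb P_\mu(\varphi^{S,p}=0)=0,$$
where an empty supremum is zero.

The proof is in Appendix A.2. Smaller numbers of lags do not change the classical exponent.

**Corollary 4.4 (few lags).** Let Assumption 1 hold, let $S$ be exposed and let $p_0\le p\le n^{3/5}$. If $\rho_n=o(n^{-2/5})$, every level-$\alpha$ test of $H_{0,S,p}$ has minimal power at most $\alpha+o(1)$ over $\mathcal M_n(\rho_n)$. For each $\eta>0$, some level-$\alpha$ test has power tending to one uniformly over $\mathcal M_n(n^{-2/5+\eta})$.

#### 4.2.2 The estimator $\hat S$

The same boundary governs causal discovery.

**Corollary 4.5 (recovery of causal predictors).** Let Assumptions 1 and 2 hold and let $\eta\in(0,1)$.

(a) The estimator built from the tests $\varphi^{S,p}$ satisfies $\mathbb P_\mu(\tilde S\subseteq\hat S\subseteq S^*)\ge1-\alpha-o(1)$, uniformly over $\mathcal M_n((1+\eta)\rho_n^*)$.

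(b) Let $\check S$ be any estimator that is empty with probability at least $1-\alpha$ whenever $H_{0,\varnothing,p}$ holds. Then there are $\mu^{(n)}\in\mathcal M_n((1-\eta)\rho_n^*)$ with $\mathbb P_{\mu^{(n)}}(\check S=\varnothing)\ge1-\alpha-o(1)$.

For their analysis without lags, PBP remark that the number of change points may grow if the environments have polynomially growing length. With many lags, this condition does not ensure consistency, even if the change points are known.

**Corollary 4.6 (known change points).** For each $n$, fix a partition of $\{1,\dots,n\}$ into intervals of maximal length $o(\sqrt n)$. Theorem 4.2 remains true when $\mathcal M_n((1-\eta)\rho_n^*)$ is replaced by the set of $\mu$ that are constant on each interval, are bounded by $1+R$ and satisfy $\rho(\mu)\ge(1-\eta)\rho_n^*$.

The corollaries are proved in Appendix A.3.

## 5 Summary

Lags protect invariant causal prediction against unknown dynamics, but they can also explain away the interventions on which it relies. For a Sobolev drift in the noise mean of one predictor of a stable Gaussian system, the detection exponent is unaffected up to $n^{3/5}$ lags. The boundary then grows linearly in $p$, and it becomes of order one once $p$ exceeds $\kappa^{1/3}(n/R)^{2/3}$ by any fixed factor. No choice of test statistic improves on this.

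We have not treated the point $\tau=\kappa$, other smoothness classes, or interventions on variances and slopes. We do not know a closed form for $\kappa$.

# Supplementary material

## A Proofs

We write $B$ for the backshift operator and $\nabla=1-B$. Spectral densities are normalized so that standard white noise has density $1$.

### A.1 Theorem 4.2

The theorem follows from a univariate construction.

**Proposition A.1 (a drift disguised as an autoregression).** Let $q\to\infty$ and $\tau'_n=R^2q^3/n^2\to\tau\in[0,\infty)\setminus\{\kappa\}$. Define $\rho_n^*$ by (4.1) with $q$ in place of $p$, and let $\eta\in(0,1)$. There is a random $\mu$, independent of a standard Gaussian white noise $N$, with the following properties.

(i) With probability tending to one, $\mu\in\mathcal M_n((1-\eta)\rho_n^*)$.

(ii) The law of $U=\mu+N$ is within $o(1)$ in total variation of a law under which
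$$U_t=\phi_0+\sum_{j=1}^q\phi_jU_{t-j}+\sigma N'_t,\qquad q<t\le n,\tag{A.1}$$
where $\sigma>0$ and $N'_t$ is standard normal and independent of $U_1,\dots,U_{t-1}$.

**Proof of Theorem 4.2.** Take $q=p-p_0$ and $N_t=\mathbf e^\top\varepsilon_t$. Let $\pi_n$ be the law of $\mu$ conditioned on the event in (i).

Let $Q_n$ be the law of the system in Assumption 1 when the input to the equation of $X^1$ follows (A.1), independently of the other inputs. Since $U_{t-j}=\mathbf e^\top\sum_kA_kW_{t-j-k}$, the process $W$ obeys, for $t>p$, a vector autoregression of order $p$ with constant coefficients and nondegenerate i.i.d. Gaussian innovations. Gaussian conditioning shows that every $H_{0,S,p}$ holds.

The total variation bound follows from (i) and (ii). Hence the $\pi_n$-average power of a level-$\alpha$ test is at most $\alpha+o(1)$. ∎

**Proof of Proposition A.1.** We use two standard facts. First, by the Fejér–Riesz theorem, a stationary Gaussian process whose spectral density is the reciprocal of a positive trigonometric polynomial of degree at most $q$ is an autoregression of order $q$. Second, a centered stationary Gaussian process $\zeta$ with spectral density at most $M$ satisfies
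$$\operatorname{Var}\Big(\frac1k\sum_{t=1}^k\zeta_t\Big)\le\frac Mk,\qquad \operatorname{Var}\Big(\frac1k\sum_{t=1}^k\zeta_t^2\Big)\le\frac{2M\,\mathbb E\zeta_1^2}k.\tag{A.2}$$
For $g\in\mathcal G$, let $g_q(x)=\sum_{k\in\mathbb Z}g(x+2\pi qk)$. Its properties are given in Lemma B.1(a).

*Case $\tau<\kappa$.* Choose a nearly optimal $g$ in the definition of $\Lambda(\tau)$ and multiply it by a factor slightly below one. By monotone convergence we can arrange that
$$J_\tau(g)<1,\qquad \Lambda_g:=\frac1{2\pi}\int\frac g{1-\tau g}>(1-\eta)^2\Lambda(\tau).$$
For large $n$, the function $1-\tau'_ng_q$ is bounded away from zero. Let $\mu$ be centered, stationary and Gaussian with spectral density
$$f(\omega)=\frac{\tau'_ng_q(q\omega)}{1-\tau'_ng_q(q\omega)}.$$
Then $U$ has density $1+f=1/(1-\tau'_ng_q(q\omega))$, so (A.1) holds exactly.

Substitute $x=q\omega$ and unfold the periodization in the numerator. Dominated convergence gives
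$$\mathbb E\mu_t^2=\frac{\tau'_n}{2\pi q}\int_{\mathbb R}\frac{g}{1-\tau'_ng_q}=\Big(\frac{Rq}n\Big)^2(\Lambda_g+o(1)),$$
$$\mathbb E(\nabla\mu_t)^2\le\frac{\tau'_n}{2\pi q^3}\int_{\mathbb R}\frac{x^2g}{1-\tau'_ng_q}=\Big(\frac Rn\Big)^2(J_\tau(g)+o(1)).$$
The spectral densities of $\mu$ and $\nabla\mu$ are $O(\tau'_n)$ and $O(\tau'_n/q^2)$. By (A.2), the empirical moments fluctuate by $O_{\mathbb P}(\sqrt{q/n})$ relative to the scales just displayed. Also $\mu_1\to0$ in probability. This proves (i).

*Case $\tau>\kappa$.* Choose $g$ admissible in the definition of $\kappa$, with $\kappa'=J_1(g)$, and choose $v>0$, such that
$$(1-\eta)^2R^2(1-\kappa/\tau)<v^2<R^2(1-\kappa'/\tau).$$
By Lemma B.1(b), $1-g(x)\ge C^{-1}\min(x^2,1)$. By Lemma B.1(a) and evenness, $g_q(0)-g_q(x)$ satisfies the same bound on $|x|\le\pi q$ for large $q$, with another constant. Therefore
$$P(\omega)=\frac{1-g_q(q\omega)/g_q(0)}{|1-e^{i\omega}|^2}$$
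is a strictly positive trigonometric polynomial of degree at most $q-1$.

Let $\zeta$ be centered, stationary and Gaussian with spectral density $1/P(\omega)-|1-e^{i\omega}|^2$. This density is nonnegative and $O(q^{-2})$. Moreover,
$$q^3\,\mathbb E\zeta_t^2=\frac1{2\pi}\int_{\mathbb R}\frac{q^2|1-e^{ix/q}|^2}{g_q(0)-g_q(x)}\,g(x)\,dx\to\kappa',$$
because the fraction is at most $C(1+x^2)$. Define $\mu$ by
$$\nabla\mu_t=\frac vn+\zeta_t,\qquad \frac1q\sum_{t=1}^q\mu_t=\ell,$$
where $\ell$ is an independent centered normal variable of variance $q^{-1/2}$.

Partial sums of $\zeta$ have variance $O(n/q^2)=o(1)$, so $\max_t\mathbb E(\mu_t-vt/n)^2\to0$. Together with (A.2), this gives, in probability,
$$\mu_1\to0,\qquad \rho(\mu)\to v/\sqrt{12},\qquad n\sum_{t=2}^n(\nabla\mu_t)^2\to v^2+R^2\kappa'/\tau<R^2.$$
Hence (i) holds.

The process $\nabla U$ has mean $v/n$ and spectral density $1/P$, so it is an autoregression of order $q-1$. The vector $U$ is determined by $\nabla U$ and by the average of its first $q$ entries, which equals $\ell+\bar N$ with $\bar N=q^{-1}\sum_{t\le q}N_t$. Replace this average by $\ell$. Conditioning on $(N,\zeta)$ shows that the law changes by at most $q^{1/4}\mathbb E|\bar N|\le q^{-1/4}$ in total variation. After the replacement the average is independent of $\nabla U$, and (A.1) holds. ∎

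### A.2 Theorem 4.3

**Notation.** Put $\delta=R/n$ and $\Delta=p\delta$, so that $\tau_n=p\Delta^2$. For scalar or vector sequences on $\mathbb Z$, define
$$\langle f,f'\rangle=\frac{\sum_tw_tf_t(f'_t)^*}{\sum_tw_t},$$
and let $\|\cdot\|$ be the associated norm. Note that $\sum_tw_t\sim n$.

Extend $\mu$ to $\mathbb Z$ by its end values, and put $\bar\mu=\langle\mu,1\rangle$ and $\nu=\mu-\bar\mu$. Then $\nu$ is bounded, and
$$\rho(\mu)\le(1+o(1))\|\nu\|,\qquad \|\nabla\nu\|\le(1+o(1))\delta.$$

For $|x|\le\pi p$, let $\hat f(x)=(p\sum_tw_t)^{-1/2}\sum_t\sqrt{w_t}f_te^{itx/p}$. Then $\|f\|^2=\frac1{2\pi}\int|\hat f|^2$. Since $h=o(n^{3/4})$, the weights vary slowly. For $|j|\le2h$,
$$\|B^jf\|=(1+o(1))\|f\|,\qquad \widehat{B^jf}=e^{ijx/p}\hat f+O\big(|j|n^{-3/4}\|f\|\big)\ \text{ in }L^2.\tag{A.3}$$

The next proposition describes the part $m$ of an accepted residual that comes from the drift. It is proved in Appendix A.2.2.

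**Proposition A.2 (limit of accepted residuals).** Let Assumptions 1 and 2 hold and let $S$ be exposed. Suppose that, along a sequence $\mu\in\mathcal M_n$, the probability $\mathbb P_\mu(\varphi^{S,p}=0)$ is bounded away from zero. Along a subsequence there are real numbers $c,G,T_0,\dots,T_{h-1}$, depending on $n$, such that
$$m=c+G\nu-\sum_jT_jB^j\nabla\nu\tag{A.4}$$
has the following properties.

(i) We have $\sum_j|T_j|=O(p)$ and $G\to G_\infty$. Also $p^{-1}\sum_jT_je^{ijx/p}\to\Theta(x)$ locally uniformly, for an entire function $\Theta$.

(ii) For some $g\in\mathcal G$, the finite measures $\Delta^{-2}|\hat m(x)|^2dx$ converge weakly to $g(x)\,dx$.

(iii) The function $F(x)=G_\infty+ix\Theta(x)$ satisfies $|F|^2=1-\tau g$ on $\mathbb R$.

**Proof of Theorem 4.3.** Suppose the theorem fails, and apply Proposition A.2 to a sequence with $\rho(\mu)\ge(1+\eta)\rho_n^*$. By (i) and (ii),
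$$c^2+G^2\|\nu\|^2=\|c+G\nu\|^2=O(\Delta^2).\tag{A.5}$$
Let $F_n(x)=G-(1-e^{ix/p})\sum_jT_je^{ijx/p}$. Then $F_n\to F$ locally uniformly.

Apply $\nabla$ to (A.4), and use (A.3) together with $n^{-3/4}\Delta=o(\delta)$. This gives
$$(1-e^{ix/p})\,\hat m=F_n\,\widehat{\nabla\nu}+o(\delta)$$
in $L^2$ on every compact set. If $E$ is a finite union of compact intervals on which $F\ne0$, it follows that
$$\frac1{2\pi\delta^2}\int_E|\widehat{\nabla\nu}|^2\to\frac1{2\pi}\int_E\frac{x^2g}{1-\tau g}.\tag{A.6}$$
The left side is at most $1+o(1)$. The zeros of $F$ are isolated, because $F$ is entire and $|F(x)|\to1$ as $x\to\pm\infty$. Hence $J_\tau(g)\le1$. By Lemma B.1(b), $F$ has no real zero except possibly $0$.

*Case 1: $G_\infty\ne0$.* Put $\nu'=\nu+c/G$. By (A.5), $\|\nu\|\le\|\nu'\|=O(\Delta)$. Equations (A.3) and (A.4) give
$$\hat m=F_n\widehat{\nu'}+o(\Delta),\qquad (1-e^{ix/p})\widehat{\nu'}=O(\delta)\qquad\text{in }L^2.$$
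The second relation implies $\int_{|x|>M}|\widehat{\nu'}|^2\le C\Delta^2/M^2$ for all $M>0$. The first then yields
$$\frac{\|\nu'\|^2}{\Delta^2}\to\frac1{2\pi}\int\frac g{1-\tau g}<\infty.$$
If $\tau<\kappa$, the limit is at most $\Lambda(\tau)$, so $\rho(\mu)\le(1+o(1))\rho_n^*$. If $\tau>\kappa$, then $\rho(\mu)=O(\Delta)\to0$. Both conclusions contradict the choice of $\mu$.

*Case 2: $G_\infty=0$.* Now $\tau g(0)=1$. Lemma B.1(b) gives $J_\tau(g)\ge\kappa/\tau$, so $\tau>\kappa$. It also gives $g''(0)<0$, so $\Theta(0)\ne0$ by (iii). Since $\|\nu\|$ is bounded away from zero, (A.5) shows that $c$ and $G$ are $O(\Delta)$.

Let $\xi_n$ interpolate the values $\nu_t/R$ linearly at the points $t/n$. Along a subsequence, $c/\Delta\to c_1$ and $RG/\Delta\to c_2$, and $\xi_n\to\xi$ uniformly and weakly in $H^1[0,1]$.

Fix a real $k\in C_c^\infty(0,1)$ and write $k_t=k(t/n)$. Since $\|\nabla k\|=O(1/n)$, the $L^2$ mass of $\hat k$ outside any neighborhood of $0$ tends to zero. The limit in (ii) has no atom, so $\langle m,k\rangle=o(\Delta)$. On the other hand, (A.4) gives
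$$\Delta^{-1}\langle m,k\rangle\to\int_0^1\big(c_1+c_2\xi-\Theta(0)\xi'\big)k.$$
Hence $\Theta(0)\xi'=c_1+c_2\xi$. So $\xi$ is either affine or, up to an additive constant, a multiple of $e^{2yu}$ for some $y\ne0$.

Let $\operatorname{Var}\xi$ be its variance under the uniform law on $[0,1]$. In the affine case, $\operatorname{Var}\xi=\frac1{12}\int\xi'^2$. In the exponential case,
$$\operatorname{Var}\xi=\frac1{4y^2}\Big(1-\frac{\tanh y}y\Big)\int\xi'^2\le\frac1{12}\int\xi'^2,$$
because $\tanh y\ge y-y^3/3$ for $y>0$.

Finally, $\int\xi'k=\lim\delta^{-1}\langle\nabla\nu,k\rangle$. Frequencies in a set $E$ as in (A.6) do not contribute to this limit. Apply the Cauchy–Schwarz inequality on the complement of $E$, and let $E$ increase to $\mathbb R\setminus\{0\}$. We obtain
$$\Big(\int\xi'k\Big)^2\le(1-J_\tau(g))\int k^2.$$
Thus $\int\xi'^2\le1-\kappa/\tau$, and $\rho(\mu)^2\to R^2\operatorname{Var}\xi\le(\rho_n^*)^2$. This is again a contradiction. ∎

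#### A.2.1 Intermediate results

Below, $\lesssim$ and $\tilde O$ hide constants and fixed powers of $\log n$, while $C$ and $O$ hide only constants. All bounds are uniform in $\mu\in\mathcal M_n$ and in the coefficients of (2.1).

Put $\theta=\sqrt{p/n}$ and $p'=p+\lceil\log^2n\rceil$. Assumption 2 gives
$$\Delta=O(p^{-1/2}),\qquad p^{-1/2}\le\theta,\qquad \theta=O\big(n^{-5\eta_0/2}\tau_n\big).\tag{A.7}$$
Define
$$D_l=\sum_{j=1}^he^{ij\omega_l}B^j,\qquad f_l=\sum_{j=1}^he^{ij\omega_l}(B^j-1)\nu,\qquad s=1+\sqrt h\,\|\nu\|.$$
Then $D_l\nu=f_l$ for $l\ne0$, and $D_0\nu=f_0+h\nu$.

Write $[l]=1+\operatorname{dist}(l,h\mathbb Z)$. Sums of $e^{ij\omega_l}$ over intervals of length at most $h$ are $O(h/[l])$. Summation by parts therefore gives
$$\|f_l\|\le Ch^2\delta/[l]\lesssim\sqrt h/[l],\qquad \|\nabla f_l\|\le Ch\delta\lesssim h^{-1/2}.\tag{A.8}$$

Given $c\in\mathbb R$ and real row vectors $a_0,\dots,a_h$, put
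$$b_j=a_j\mathbf e,\qquad G=\sum_{j=0}^hb_j,\qquad \tilde a_l=\sum_{j=1}^ha_je^{-ij\omega_l},\qquad m=c+\sum_{j=0}^hb_jB^j\nu,$$
$$K=|a_0|+\max_l|\tilde a_l|+s|G|+\sqrt h\,|c|.$$
Fourier inversion gives $\sum_{j=1}^ha_jB^j=h^{-1}\sum_l\tilde a_lD_l$. Since $\sum_l1/[l]\lesssim1$, it follows that
$$m=c+G\nu+\frac1h\sum_l(\tilde a_l\mathbf e)f_l,\qquad \|m\|\lesssim K/\sqrt p.\tag{A.9}$$

The first lemma removes the noise from the acceptance condition.

**Lemma A.3 (estimating equations).** There is an event of probability $1-o(1)$ on which every residual vector satisfying (3.1) yields $c,a_0,\dots,a_h$ with the following properties.

(a) For every $l$, each coordinate of $\tilde a_l+\langle m,D_l\nu\rangle\mathbf e^\top$ is $\tilde O(K\theta)$. The only exception is the $X^1$-coordinate for $l=0$, which is $\tilde O(K\theta s)$.

(b) We have $|\langle m,1\rangle|\lesssim K\theta/\sqrt p$ and $|a_0-v_S|\lesssim K\theta$.

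(c) We have $\sum_{j>p'}|a_j|\le Kn^{-100}$.

The second lemma is deterministic.

**Lemma A.4 (a priori bounds).** Suppose (a)–(c) hold. Then $K\lesssim1$, $b_0\to v_S\mathbf e$ and $\|m\|=O(\Delta)$. Moreover, there is $\lambda\in\mathbb R$ such that the numbers $\psi_j=\langle m,B^j\nu\rangle-\lambda$, $0\le j\le h$, satisfy
$$|\psi_j|\le C(1+j/p)\Delta^2,\qquad |\psi_{j+1}-\psi_j|\le C\Delta^2/p,\tag{A.10}$$
$$\max_{k\le h}\Big|\sum_{j=1}^k(b_j+\psi_j)\Big|=o(\tau_n),\qquad c\langle m,1\rangle+G\lambda=o(\Delta^2).\tag{A.11}$$

#### A.2.2 Proofs of intermediate results

**Proof of Lemma A.3.** *Step 1: the event.* Extend $\varepsilon$ to an i.i.d. sequence on $\mathbb Z$. With probability $1-o(1)$, we have $|\varepsilon_t|\le C\log(n+|t|)$ for all $t$, and the following bounds hold for all $l,l'$ and all $f\in\{1,\nu,f_0,\dots,f_{h-1}\}$:
$$\big|h^{-1}\langle D_{l'}\varepsilon,D_l\varepsilon\rangle-1_{\{l=l'\}}\mathrm{Id}\big|\lesssim\frac\theta{[l-l']},\qquad |\langle\varepsilon,D_l\varepsilon\rangle|+|\langle\varepsilon,\varepsilon\rangle-\mathrm{Id}|\lesssim\theta,\tag{A.12}$$
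$$|\langle f,\varepsilon\rangle|\lesssim\frac{\|f\|}{\sqrt n},\qquad |\langle f,D_l\varepsilon\rangle|\lesssim\frac h{\sqrt n}\min\Big\{\|f\|,\frac{\|f\|+h\|\nabla f\|}{[l]}\Big\}.\tag{A.13}$$

To see this, recall that a Gaussian polynomial of degree at most two deviates from its mean by more than $C\log n$ standard deviations with probability at most $n^{-3}$. All entries on the left are centered, so it suffices to bound their standard deviations.

Before division by $\sum_tw_t$, an entry of $\langle D_{l'}\varepsilon,D_l\varepsilon\rangle$ is a quadratic form. Its coefficient at the pair of times $(u,u')$ vanishes unless $|u-u'|<h$. Up to a phase, this coefficient is a sum of $w_te^{it(\omega_{l'}-\omega_l)}$ over an interval of length at most $h$, so it is $O(w_uh/[l-l'])$. The Frobenius norm is therefore $O(h\sqrt{nh}/[l-l'])$. The other two forms in (A.12) have Frobenius norm $O(\sqrt{nh})$.

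In $\langle f,D_l\varepsilon\rangle$, the unnormalized coefficient of $\varepsilon_u$ is $\sum_{j=1}^he^{-ij\omega_l}(wf)_{u+j}$. The triangle inequality gives the first term of the minimum in (A.13). Summation by parts, with $|\nabla w|\le Cw/h$, gives the second.

By (A.8) and $[l-l']\le2\max([l],[l'])$, the bounds (A.13) imply
$$\frac{|\langle f_{l'},D_l\varepsilon\rangle|}h\lesssim\frac\theta{[l-l']},\qquad |\langle\nu,D_l\varepsilon\rangle|\lesssim\frac{\theta s}{[l]},\qquad |\langle1,D_l\varepsilon\rangle|\lesssim\frac{\theta\sqrt h}{[l]}.\tag{A.14}$$

*Step 2: the residual as a filter.* Put $U_t=\sum_kA_kW_{t-k}$. This equals $\varepsilon_t+\mu_t\mathbf e$ for $t\ge1$ and is zero for $t\le0$. A residual (2.1) can be written as
$$r_t=c+\sum_{j\ge0}a_j(U_{t-j}-\bar\mu\mathbf e),$$
where $(\sum_ja_jz^j)A(z)$ is a polynomial of degree at most $p$ and $a_0=L_Y-\beta_0L_S$.

For $j>p$ we have $\sum_ka_{j-k}A_k=0$. Stability, together with $|a_j|\le K$ for $j\le h$, gives $|a_j|\le CKe^{-(j-p)/C}$ for $j>p$. This proves (c).

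Fourier inversion also gives $\sup_\omega|\sum_ja_je^{ij\omega}|\lesssim K$. By Parseval's identity, $n^{-1}\sum_tr_t^2\lesssim K^2$.

Outside $2h<t\le n$, the total weight is smaller than every power of $n$. In the inner products below we may therefore, at a cost of $O(Kn^{-90})$, sum over $\mathbb Z$ and replace $r$ by
$$m+\epsilon,\qquad\text{where }\ \epsilon=a_0\varepsilon+\frac1h\sum_{l'}\tilde a_{l'}D_{l'}\varepsilon.$$

*Step 3: the acceptance condition.* On our event, $\log\det\Sigma_l\lesssim1$. Also $\chi\sim n$. For any linear combination $z_t=u^\top Z_{t,l}$, condition (3.1) and the Cauchy–Schwarz inequality give
$$|\langle r,z\rangle|\lesssim Kn^{-1/2}\big(\|z\|+n^{-1/2}|u|\big).\tag{A.15}$$

Once $k_n\ge p_0$, each coordinate of $D_l(\varepsilon+\nu\mathbf e)$ agrees on $2h<t\le n$ with such a combination, with $|u|=O(h)$. Its norm is $\tilde O(\sqrt h)$, or $\tilde O(s\sqrt h)$ in the exceptional case of (a). So (A.15) bounds the coordinates of $\langle m+\epsilon,D_l(\varepsilon+\nu\mathbf e)\rangle$ by the errors stated in (a). By (A.9) and (A.12)–(A.14),
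$$\langle\epsilon,D_l\varepsilon\rangle=\tilde a_l+\tilde O(K\theta),\qquad \langle m,D_l\varepsilon\rangle=\tilde O(K\theta),\qquad \langle\epsilon,f_l\rangle=\tilde O(K\theta),\qquad \langle\epsilon,h\nu\rangle=\tilde O(K\theta s).$$
This proves (a).

Next take $z=1$. Since $|\langle\epsilon,1\rangle|\lesssim K/\sqrt n=K\theta/\sqrt p$, the first part of (b) follows.

Finally, the coordinates of $z=L_S(\varepsilon+\nu\mathbf e)$ are combinations of $1$, $X_t^S$ and $p_0$ lags, with bounded coefficients. By (A.7) and (A.9), $|\langle m,z\rangle|\lesssim K\theta$. By (A.12)–(A.14), $\langle\epsilon,z\rangle=a_0L_S^\top+\tilde O(K\theta)$. Hence $|a_0L_S^\top|\lesssim K\theta$. The vector $a_0-v_S$ lies in the row space of the fixed full-rank matrix $L_S$, and $v_SL_S^\top=0$. This proves the second part of (b). ∎

**Proof of Lemma A.4.** The $X^1$-coordinates in (a) form the discrete Fourier transform of the sequence $b_j+\langle m,B^j\nu\rangle$, $1\le j\le h$. Let $\lambda$ be the average of this sequence. Fourier inversion gives
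$$|\lambda|\lesssim\frac{K\theta s}h,\qquad \max_{k\le h}\Big|\sum_{j=1}^k(b_j+\psi_j)\Big|\lesssim K\theta.\tag{A.16}$$
By (c) and (A.16), the average of $\psi_j$ over $2p<j\le3p$ is $\tilde O(K\theta/p)$. Also $|\psi_{j+1}-\psi_j|\le C\delta\|m\|$. Hence
$$|\psi_j|\le C(1+j/p)\Delta\|m\|+\tilde O(K\theta/p).\tag{A.17}$$

By the definition of $m$,
$$\|m\|^2=c\langle m,1\rangle+G\lambda+b_0\psi_0+\sum_{j=1}^h(b_j+\psi_j)\psi_j-\sum_{j=1}^h\psi_j^2.$$
The first two terms are $\tilde O(K^2\theta/p)$ by (b), (A.16) and the definition of $K$. The fourth has the same bound, by summation by parts with (A.9), (A.16) and (A.17). The last term is nonpositive. Since $|b_0|\le C+\tilde O(K\theta)$, we obtain $\|m\|^2\le C\Delta\|m\|+\tilde O(K^2\theta/p)$. Therefore
$$\|m\|\le C\Delta+\tilde O\big(K\sqrt{\theta/p}\big).\tag{A.18}$$

It remains to bound $K$. Put $K_1=1+K\sqrt\theta$. Then $|a_0|\lesssim K_1$, $\|m\|\lesssim K_1/\sqrt p$ and $|\psi_j|\lesssim K_1/p$.

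By (A.16), $|\tilde a_0\mathbf e|+|G|\lesssim K_1$. By (a) and (A.8), all other coordinates of all $\tilde a_l$ are $\tilde O(K_1)$. The identity in (A.9) now gives
$$\big(c^2+G^2\|\nu\|^2\big)^{1/2}\le\|m\|+\frac1h\sum_l|\tilde a_l|\,\|f_l\|\lesssim K_1/\sqrt p.$$
Thus $K\lesssim1+K\sqrt\theta$. Since $\theta$ decays polynomially, $K\lesssim1$.

By (A.7), $\tilde O(\theta)=o(\tau_n)$ and $\tilde O(\theta/p)=o(\Delta^2)$. Inserting $K\lesssim1$ into the bounds above proves all the claims. ∎

**Proof of Proposition A.2.** For large $n$, the acceptance event meets the event of Lemma A.3. Choose one outcome in the intersection and one accepted residual vector. From here on, everything is deterministic.

Divide $c,b_j,G,m,\lambda$ and $\psi_j$ by the nonzero constant $v_S\mathbf e$. The bounds of Lemma A.4 persist, and now $b_0\to1$. Put $T_j=\sum_{j<k\le h}b_k$. Then (A.4) holds and $G=b_0+T_0$.

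By (A.10) and the Arzelà–Ascoli theorem, along a subsequence,
$$\psi_{\lfloor up\rfloor}/\Delta^2\to\Psi(u)$$
locally uniformly on $[0,\infty)$, where $\Psi$ is Lipschitz. By (A.11), $\tau_n^{-1}\sum_{1\le j\le up}b_j\to-\int_0^u\Psi$ locally uniformly. Property (c) and $p'/p\to1$ force $\Psi=0$ on $[1,\infty)$.

It follows that $T_{\lfloor up\rfloor}\to-\tau\int_u^\infty\Psi$ uniformly, and the $T_j$ with $j\ge p'$ are negligible. This proves (i). Integration by parts gives
$$F(x)=1-\tau\int_0^1\Psi(u)e^{iux}\,du.$$

Next, for $k\ge0$,
$$\langle m,B^km\rangle=c\langle m,1\rangle+G\lambda+\sum_{j=0}^hb_j\psi_{j+k}.$$
Take $k=\lfloor up\rfloor$, discard the terms with $j>p'$, and sum by parts using (A.10) and (A.11). Locally uniformly in $u\ge0$,
$$\Delta^{-2}\langle m,B^km\rangle\to\Gamma(u):=\Psi(u)-\tau\int_0^1\Psi(v)\Psi(u+v)\,dv.$$
The function $\Gamma$ is continuous and vanishes on $[1,\infty)$.

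By (A.3), the symmetric measures $M_n=(2\pi\Delta^2)^{-1}|\hat m|^2dx$ satisfy $\int\cos(kx/p)\,dM_n\to\Gamma(u)$. For $7/u\le|x|\le\pi p$ and large $p$, the average of $\cos(jx/p)$ over $0\le j<\lfloor up\rfloor$ is at most $1/2$. Hence
$$M_n(|x|\ge7/u)\le2\sup_{v\le u}|\Gamma(0)-\Gamma(v)|+o(1),$$
so the $M_n$ are tight. Every limit point has Fourier transform $\Gamma(|u|)$. This proves (ii) with
$$g(x)=2\int_0^1\Gamma(u)\cos(ux)\,du,$$
and it shows that $g\in\mathcal G$. Expanding $|F(x)|^2$ gives $1-\tau g(x)$, which is (iii). ∎

### A.3 Corollaries 4.4–4.6

**Proof of Corollary 4.4.** Choose $q\to\infty$ with $n\rho_n=o(q)$ and $q=o(n^{3/5})$, and use the construction of Proposition A.1 with $\tau=0$. Then $\mu\in\mathcal M_n(\rho_n)$ with probability tending to one.

Let $\Omega$ be the covariance matrix of $\mu$. The Kullback–Leibler divergence of the mixture from $\mathbb P_0$ is at most
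$$\tfrac14\operatorname{tr}\Omega^2\le\tfrac n4\,(\sup f)\,\mathbb E\mu_1^2=O(q^5/n^3)\to0.$$
Since $\mathbb P_0$ satisfies $H_{0,S,p}$, the lower bound follows.

For the upper bound, fix $0<\eta_0<\min(\eta,1/15)$ and use the test with $\lceil n^{3/5+\eta_0}\rceil$ lags. It is valid for $H_{0,S,p}$, and Theorem 4.3 applies with $\tau=0$. ∎

**Proof of Corollary 4.5.** There are finitely many exposed sets, and by Theorem 4.3 all are rejected with probability $1-o(1)$. The set $S^*$ is accepted with probability at least $1-\alpha$. This proves (a). For (b), apply Theorem 4.2 to the test $1_{\{\check S\ne\varnothing\}}$. ∎

**Proof of Corollary 4.6.** Apply Theorem 4.2 with $\eta/2$, and replace each $\mu$ by its vector $\mu'$ of interval averages. If the intervals have length at most $\ell_n=o(\sqrt n)$, then
$$\sum_t(\mu_t-\mu'_t)^2\le\ell_n^2R^2/n\to0.$$
Hence $\|\mathbb P_\mu-\mathbb P_{\mu'}\|_{\rm TV}\to0$ uniformly. Also $|\rho(\mu)-\rho(\mu')|=o(n^{-1/2})=o(\rho_n^*)$ and $|\mu'_t|\le1+R$. ∎

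### A.4 Proposition 3.1

**Proof.** Evaluate (3.1) at the true coefficients. Given $\sigma(X_t^S,W_1,\dots,W_{t-1})$, the vector $w_tZ_{t,l}$ is known and $r_t$ is $\mathcal N(0,\sigma^2)$. Apply Theorem B.2 to each $l$ with failure probability $\alpha/(2h)$. In addition, $\sigma^2\le\sum_tr_t^2/\chi$ with probability $1-\alpha/2$. On the intersection of these events, the test accepts. ∎

## B Auxiliary results

**Lemma B.1 (band-limited spectra).** Let $g\in\mathcal G$ satisfy $\int x^2g<\infty$.

(a) The function $x^2g(x)$ is bounded, and $\omega\mapsto g_q(q\omega)$ is a trigonometric polynomial of degree at most $q$. On $|x|\le\pi q$, the difference $g_q-g$ and its first two derivatives are $O(q^{-2})$.

(b) Suppose $\tau g\le1$ and $J_\tau(g)<\infty$. Then $\tau g(x)<1$ for $x\ne0$. If $\tau g(0)=1$, then $g''(0)<0$ and $J_\tau(g)\ge\kappa/\tau$.

**Proof.** (a) The function $x^2g$ is integrable and band-limited, so it and its derivatives are bounded. Hence $g,g',g''=O(x^{-2})$, which gives the estimate for $g_q-g$. The $j$th Fourier coefficient of $g_q(q\omega)$ is $(2\pi q)^{-1}\int g(x)e^{-ijx/q}dx$, which vanishes for $|j|>q$.

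(b) If $\tau g(x_0)=1$ with $x_0\ne0$, then $1-\tau g=O((x-x_0)^2)$ near $x_0$, and $J_\tau(g)=\infty$. If $\tau g(0)=1$ and $g''(0)=0$, then $1-\tau g=O(x^4)$ near $0$, and again $J_\tau(g)=\infty$. Finally, if $\tau g(0)=1$, then $J_\tau(g)=J_1(\tau g)/\tau\ge\kappa/\tau$. ∎

**Proof of Lemma 4.1.** By the factorization theorem of Boas and Kac (1945), every $g\in\mathcal G$ has the form
$$g(x)=\Big|\int_0^1\phi(u)e^{iux}du\Big|^2,\qquad \phi\in L^2[0,1].$$
If $\int x^2g<\infty$, then $\phi\in H_0^1[0,1]$, and
$$\frac1{2\pi}\int g=\int|\phi|^2,\qquad \frac1{2\pi}\int x^2g=\int|\phi'|^2.$$
Wirtinger's inequality, with equality for $\sin\pi u$, gives $\Lambda(0)=\pi^{-2}$. Moreover,
$$g(0)=\Big|\int_0^1(u-\tfrac12)\phi'(u)\,du\Big|^2\le\frac1{12}\int|\phi'|^2,$$
so $\kappa\ge12$.

For the upper bound, take $\phi(u)=6u(1-u)$, for which $\int\phi'^2=12$. With $y=x/2$,
$$g=\frac{9(\sin y-y\cos y)^2}{y^6}=\prod_k\Big(1-\frac{y^2}{y_k^2}\Big)^2,$$
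where the $y_k>4$ are the positive zeros of the Bessel function of order $3/2$. Put $a=1/5$, $b=4/175$ and $P=ay^2+by^4$.

For $|y|\le4$, the power series of $1/g$ has nonnegative coefficients and begins with $1+P$. For $|y|\ge4$, we have $1/g\ge y^6/(9+9y^2)\ge1+P$. Hence $g\le1/(1+P)$ everywhere, and
$$\frac g{1-g}=g+\frac{g^2}{1-g}\le g+\frac1P-\frac1{1+P}.$$
Integrating gives
$$\kappa\le12+\frac4{\sqrt b}\Big(a^{-1/2}-(a+2\sqrt b)^{-1/2}\Big)<34.$$
Small multiples of this $g$ show that $\Lambda(\tau)>0$.

Finally, let $\tau<\kappa$ and consider any sequence $g^{(k)}$ that is admissible for $\Lambda(\tau)$. The corresponding factors are bounded in $H_0^1$. So the integrals $\int g^{(k)}$ are bounded, and a subsequence converges uniformly to some $g\in\mathcal G$ with $\tau g\le1$. Fatou's lemma gives $J_\tau(g)\le1$, and Lemma B.1(b) then gives $\sup\tau g<1$. The objective is therefore bounded along the subsequence. Hence $\Lambda(\tau)<\infty$. ∎

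**Theorem B.2 (self-normalized bound; Abbasi-Yadkori et al., 2011, Theorem 1).** Let $(\mathcal F_t)$ be a filtration. Suppose that $z_t\in\mathbb R^k$ is $\mathcal F_{t-1}$-measurable, and that $r_t$ is $\mathcal F_t$-measurable with conditional law $\mathcal N(0,\sigma^2)$ given $\mathcal F_{t-1}$. Put $\Sigma=\mathrm{Id}+\sum_{t\le n}z_tz_t^\top$. Then, for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
$$\Big|\Sigma^{-1/2}\sum_{t\le n}r_tz_t\Big|^2\le\sigma^2\log\frac{\det\Sigma}{\gamma^2}.$$
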